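# The Semi-Randomized Augmented Kaczmarz Method Can Diverge for Arbitrary Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** An accelerated greedy randomized augmented Kaczmarz (AGRAK) method and a variant with simple random sampling were introduced in [S. Li and G. Wu, arXiv:2310.14175] for inconsistent linear systems. Their analysis indicates convergence in expectation when the coefficient matrix has a large Frobenius norm. We ask which singular values actually guarantee convergence, and answer this question completely. First, both methods converge for every matrix of rank one. Second, for any two or more prescribed positive singular values and any sampling ratio, we construct an inconsistent system with these singular values on which the mean square error grows exponentially from the standard initial guess. In particular, the methods can diverge on matrices with orthonormal columns, and on perfectly conditioned matrices of arbitrarily large norm. Third, the failure is not confined to rare events: the relative error can be made to exceed any prescribed bound with probability at least 1/8.

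## 1. Introduction

We study iterative methods for a possibly inconsistent linear system

$$A\mathbf x=\mathbf b,\tag{1.1}$$

where $A\in\mathbb C^{m\times n}$ has no zero row or column. The target is $\mathbf x_\star=A^\dagger\mathbf b$. The randomized Kaczmarz method converges linearly on consistent systems [12], but on inconsistent ones it only reaches a neighborhood of $\mathbf x_\star$ [9]. Two families of methods remove this limitation by also approximating $\mathbf z_\star=\mathbf b-A\mathbf x_\star$.

In the *extended* methods, column steps update $\mathbf z$ and row steps update only $\mathbf x$. Zouzias and Freris [14] proved linear convergence in mean square for the randomized extended Kaczmarz (REK) method, and Du [5] sharpened their bound. Greedy and semi-randomized versions are studied in [10, 13]. In the *augmented* methods, each step is an orthogonal projection of the pair $(\mathbf z,\mathbf x)$. Bai and Wu [2] obtained the greedy randomized augmented Kaczmarz (GRAK) method in this way from the greedy rule of [1], and a relaxed version appears in [3]. Both REK and GRAK converge for every matrix.

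Li and Wu [7] combined the two families. Their AGRAK method performs greedy augmented steps and follows each column step by a random row step of REK type. Their second method applies the greedy rule within a random sample, as in [4, 6]. Both perform well in the experiments of [7], where convergence theorems are stated for $\|A\|_F^2\gg1$. The added step is an oblique projection of $(\mathbf z,\mathbf x)$. Kaczmarz methods with oblique projections are analyzed in [8], but for independently sampled rows rather than greedy selection. We know of no published divergence example for the methods of [7].

It is natural to expect that a suitable hypothesis on the singular values makes these methods safe, such as a large smallest singular value or a condition number close to one. We show that there is no such hypothesis, except that the rank be one. There are three results.

First, both methods converge linearly when $A$ has rank one. Second, any $\sigma_1\ge\dots\ge\sigma_n>0$ with $n\ge2$ are the singular values of a system on which the error grows exponentially in mean square, or in any other prescribed moment. This holds for every sampling ratio and every rule for breaking ties. Third, the same construction produces arbitrarily large relative errors with probability at least $1/8$.

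Section 2 recalls the methods and the estimates of [7]. Section 3 treats rank one. Section 4 constructs the divergent systems, and Section 5 lists what remains open.

We write $A^{(i)}$ for the $i$th row of $A$, $A_{(j)}$ for its $j$th column, $\mathbf e_i$ for a coordinate vector, and $F=\|A\|_F^2$. For real $t$, let $t^\pm=\max\{\pm t,0\}$. The total error is

$$\mathrm{err}_k=\big(\|\mathbf x_k-\mathbf x_\star\|_2^2+\|\mathbf z_k-\mathbf z_\star\|_2^2\big)^{1/2}.$$

## 2. The AGRAK method and its variant with simple random sampling

For a pair $(\mathbf z,\mathbf x)$, put $\mathbf r=A\mathbf x+\mathbf z-\mathbf b$ and $\mathbf g=A^H\mathbf z$. The *scores* of row $i$ and column $j$ are

$$\frac{|r_i|}{\sqrt{1+\|A^{(i)}\|_2^2}}\qquad\text{and}\qquad\frac{|g_j|}{\|A_{(j)}\|_2}.$$

Each score is the distance from $(\mathbf z,\mathbf x)$ to a hyperplane containing $(\mathbf z_\star,\mathbf x_\star)$. Hence no score exceeds the total error.

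**Algorithm 1. The semi-randomized augmented Kaczmarz method** [7]

**Input:** $A$, $\mathbf b$, $\mathbf x_0=\mathbf 0$, $\mathbf z_0=\mathbf b$, and $\eta\in(0,1]$ with $\eta(m+n)\ge1$.

For $k=0,1,2,\dots$:

1. Sample $\lfloor\eta(m+n)\rfloor$ of the $m+n$ rows and columns uniformly without replacement. Select one of largest score in the sample.
2. If row $i$ is selected, set $\theta=r_i/(1+\|A^{(i)}\|_2^2)$ and perform the *row step*
$$\mathbf z\leftarrow\mathbf z-\theta\mathbf e_i,\qquad \mathbf x\leftarrow\mathbf x-\theta(A^{(i)})^H.$$
3. If column $j$ is selected, perform the *column step*
$$\mathbf z\leftarrow\mathbf z-g_jA_{(j)}/\|A_{(j)}\|_2^2.$$
Then *draw* a row $i$ with probability $\|A^{(i)}\|_2^2/F$ and, using the updated residual, perform the *extra step*
$$\mathbf x\leftarrow\mathbf x-r_i(A^{(i)})^H/\|A^{(i)}\|_2^2.$$

The case $\eta=1$ is the AGRAK method [7, Algorithm 3], and $\eta<1$ gives [7, Algorithm 4]. All samples and draws are independent. Ties may be broken by any rule that does not use future samples or draws.

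Let $\sigma$ be the smallest positive singular value of $A$. For an iteration that selects a column, the analysis in [7, Section 3.1] uses estimates that imply

$$\mathbb E\|\mathbf z_{k+1}-\mathbf z_\star\|_2^2\le\Big(1-\frac{\sigma^2}{F}\Big)\mathbb E\|\mathbf z_k-\mathbf z_\star\|_2^2,\tag{2.1}$$

$$\mathbb E\|\mathbf x_{k+1}-\mathbf x_\star\|_2^2\le\Big(1-\frac{\sigma^2}{F}\Big)\mathbb E\|\mathbf x_k-\mathbf x_\star\|_2^2+\frac1F\,\mathbb E\|\mathbf z_{k+1}-\mathbf z_\star\|_2^2.\tag{2.2}$$

The last term is then neglected for $F\gg1$. Even with that term kept, the sum of (2.1) and (2.2) would give a contraction whenever $\sigma\ge1$.

However, the derivation of (2.1) requires $\mathbf z_k-\mathbf z_\star$ to lie in the range of $A$, and row steps destroy this property. Section 4 shows that the resulting gap cannot be closed, however large $\sigma$ is.

## 3. Convergence for matrices of rank one

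Let $A=\mathbf a\mathbf c^H$ with $\|\mathbf c\|_2=1$. We can write

$$\mathbf x-\mathbf x_\star=\xi\mathbf c,\qquad(\mathbf z-\mathbf z_\star)_i=-a_ih_i,\qquad r_i=a_i(\xi-h_i).$$

Put $\hat h=\sum_i|a_i|^2h_i/F$. Every column has score $\sqrt F\,|\hat h|$. A row step replaces both $\xi$ and $h_i$ by $(\xi+|a_i|^2h_i)/(1+|a_i|^2)$. A column step subtracts $\hat h$ from every $h_i$, and the extra step sets $\xi$ equal to one of the new $h_i$.

Let $\Delta$ be the diameter of $\{\xi,h_1,\dots,h_m\}$, and let $U$ be the diameter of this set with $0$ added. After an iteration that selects a column, $0$ lies in the convex hull of the $h_i$, so $U=\Delta$. It follows that no iteration increases $\Delta$ or $U$.

Call an iteration favorable if it selects an index of globally maximal score and its extra step, if there is one, draws the row used in the latest row step. Before the first row step, any draw is allowed. The conditional probability of a favorable iteration has a positive lower bound depending only on $A$.

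Consider $\ell$ consecutive favorable iterations. Unless $U=0$, no two successive ones select a column. After the first row step among them, an iteration that selects a column leaves $\mathbf r$ unchanged, because it translates $\xi$ and all the $h_i$ equally. A row step lowers $Q=\mathbf r^H(I+AA^H)^{-1}\mathbf r$ by its squared score, which is at least

$$\|\mathbf r\|_2^2/(m+F)\ge Q/(m+F).$$

Since $Q$ is comparable to $\Delta^2$, the diameter $\Delta$ decreases geometrically in $\ell$.

One more favorable iteration makes $U$ at most a constant multiple of this value of $\Delta$. This is clear if a column is selected. If a row is selected, the comparison of scores bounds $|\hat h|$ by a constant multiple of $\Delta$.

Thus, from every state, $U$ is halved with a fixed positive probability within a fixed number of iterations. As $U$ is comparable to the total error, we obtain the following result.

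**Theorem 3.1.** *If $A$ has rank one, there are $C_A>0$ and $\lambda_A<1$ such that Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{err}_k^2\le C_A\lambda_A^k\,\mathrm{err}_0^2$$

*for every $\mathbf b$ and $\eta$. In particular, it converges almost surely.*

## 4. Divergence for prescribed singular values

Fix $n\ge2$, $\sigma_1\ge\dots\ge\sigma_n>0$ and $\eta\in(0,1]$. The construction depends on a large integer $N$. Positive constants $C,c$, and those implicit in $O(\cdot)$, depend only on the $\sigma_j$ and $\eta$. The notation $o(\cdot)$ refers to $N\to\infty$.

### 4.1. The linear system

Set

$$q=N^{-11},\quad W=N^{-18},\quad\alpha=N^{-20},\quad\tau=N^{-21},\quad\mu=N^{-40},\quad\kappa=N^{-320},\quad\delta=N^{-1200}.$$

Define $\gamma,\beta>0$ and $d$ by

$$\beta^2=\tau\gamma+q\mu,\qquad\gamma^2+\beta^2+q\mu^2=\sigma_2^2,\qquad d=\sigma_1^2-q-W-\beta^2-\tau^2.$$

Then $\gamma=\sigma_2-O(\tau)$, and $\beta^2$ is comparable to $\tau$. Let $m_0=\lfloor d/\delta^2\rfloor$ and $\delta'=\sqrt{d/m_0}\in[\delta,2\delta]$. The following rows of $A$ are supported on the first two columns.

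| Name | First two entries | Number of rows |
|---|---|---|
| lower rows | $\delta'(1,0)$ | $m_0$ |
| upper rows | $\delta(1,-\mu)$ | $q/\delta^2$ |
| buffer rows | $\alpha(1,0)$ | $W/\alpha^2=N^2/\alpha$ |
| row $B$ | $\beta(1,1)$ | $1$ |
| row $P$ | $(-\tau,\gamma)$ | $1$ |

For each $j\ge3$, add the row $\sigma_j\mathbf e_j^T$. The first two columns have inner product $-q\mu+\beta^2-\tau\gamma=0$, and

$$A^TA=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2).$$

Take $\mathbf x_\star=-\mu^{-1}\mathbf e_2$ and $\mathbf b=A\mathbf x_\star+\mathbf z_\star$, where $\mathbf z_\star$ is any nonzero vector in the null space of $A^T$. The system is then inconsistent.

We use coordinates that move with the column steps. Let $\mathbf w$ start at zero, and add $(g_j/\sigma_j^2)\mathbf e_j$ to it at each step on column $j$. Put

$$\mathbf y=\mathbf x-\mathbf w,\qquad\mathbf v=\mathbf z-\mathbf b+A\mathbf w,\qquad\text{so that}\quad\mathbf r=\mathbf v+A\mathbf y.$$

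The three kinds of steps act on the state $(\mathbf y,\mathbf v,\mathbf g)$ by

$$
\begin{aligned}
\text{row step:}&\quad v_i\leftarrow v_i-\theta,\quad\mathbf y\leftarrow\mathbf y-\theta(A^{(i)})^T,\quad\mathbf g\leftarrow\mathbf g-\theta(A^{(i)})^T;\\
\text{column step:}&\quad y_j\leftarrow y_j-g_j/\sigma_j^2,\quad g_j\leftarrow0;\\
\text{extra step:}&\quad\mathbf y\leftarrow\mathbf y-r_i(A^{(i)})^T/\|A^{(i)}\|_2^2.
\end{aligned}\tag{4.1}
$$

A row step or an extra step on row $i$ makes $r_i=0$. The rows and columns added for $j\ge3$ always have score zero, and drawing such a row changes nothing. We may therefore write $\mathbf y=(Y,X,0,\dots,0)^T$.

The *height* of a buffer row is $h_i=-v_i/\alpha$, and the *position* of $P$ is $X_P=-v_P/\gamma$. Thus

$$r_i=\alpha(Y-h_i),\qquad r_P=\gamma(X-X_P)-\tau Y.\tag{4.2}$$

Only a row step on $P$ changes $X_P$, and its increment is

$$r_P/\big(\gamma(1+\gamma^2+\tau^2)\big).\tag{4.3}$$

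We will show that $D=\mu X_P$ grows. The other variables are measured by

$$R=\max\{|Y|,\ \max_i|h_i|,\ |r_B|/\beta\},\qquad\nu=|r_P|+|g_1|+|g_2|,\qquad S=\nu+WR+\mu.$$

The mechanism is a ratchet, in the sense familiar from Brownian motors [11]. The lower and upper rows, together called *rail rows*, form two almost immovable lines $Y=0$ and $Y=\mu X$. The line of $P$ crosses them where their gap is about $D$.

Occasionally an extra step lifts $\mathbf y$ to the upper line. There the buffer rows occupy the greedy rule, so $P$ cannot be selected. It can still be drawn, and this shifts $\mathbf y$ forward. When $\mathbf y$ returns to the lower line, a row step on $P$ can pull its line forward as well, to a place where the gap is wider. Row $B$ serves only to make the columns orthogonal. The next subsections prove these assertions.

### 4.2. Control of the rail rows

A *round* consists of the iterations after one draw, up to and including the next draw. A *run* is a portion of the iteration that contains at most $N^{73}$ draws and starts in a state with

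$$\|\mathbf v_{\rm rail}\|_2^2\le\kappa,\qquad\|\mathbf v_{\rm rail}\|_\infty\le\delta N^{42}.\tag{4.4}$$

Here $\mathbf v_{\rm rail}$ is the restriction of $\mathbf v$ to the rail rows. For the analysis, we *abandon* a run at the first violation of any of the following conditions.

- **(H1)** Among any $N$ consecutive iterations, one selects an index of globally maximal score.
- **(H2)** Every selected score is at least the $N$th largest of all the scores.
- **(H3)** Among any $N$ consecutive draws, one is a lower row.
- **(H4)** Every rail row that is drawn has $|v_i|\le\delta N^{-120}$.
- **(H5)** Before every step, $R+\nu+|X|\le N^{41}$ and $\mu X\ge1/N$.

Statements about a run apply up to its abandonment. Condition (H5) will be verified inductively in Section 4.5.

**Lemma 4.1.** *A run has the following properties.*

1. *$\|\mathbf v_{\rm rail}\|_2^2$ never exceeds its initial value by more than $\kappa/N$. A rail row that has been selected satisfies $|v_i|\le C\delta N^{41}$.*
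2. *Every selected score is at least $\delta/(4N)$, and there are at most $L/2$ iterations, where $L=\delta^{-2}$.*
3. *The row steps on rail rows move $\mathbf y$ by a total length of at most $\mu$.*
4. *The probability of abandonment through (H1)–(H4) is $O(1/N)$.*

*Proof.* After a row step on $i$ we have $v_i=-A^{(i)}\mathbf y$. With (H5), this gives the bound on selected rail rows and preserves the second inequality in (4.4). Hence

$$Q:=\|\mathbf v\|_2^2+\|\mathbf y\|_2^2\le CN^{84}.$$

A row step is an orthogonal projection of $(\mathbf v,\mathbf y)$, and it lowers $Q$ by its squared score.

Consider the row steps in any initial part of a round. Call the state before such a step quiet if all scores are at most $\sqrt\delta$. By (H1), at most $CN^{85}/\delta$ steps precede the first quiet state or follow the last one. The same bound covers all the steps if there is no quiet state. Together these steps increase $\|\mathbf v_{\rm rail}\|_2^2$ by at most $CN^{169}\delta$.

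Between the first and last quiet states, $\mathbf y$ and $\mathbf g$ have equal increments by (4.1), so both change by $O(\sqrt\delta)$. There are $O(N^{22})$ rows outside the rails, and their residuals are $O(\sqrt\delta)$ at both ends. Their part of $\mathbf v=\mathbf r-A\mathbf y$ therefore changes by $O(N^{11}\sqrt\delta)$. Consequently $Q-\|\mathbf v_{\rm rail}\|_2^2$ changes by at most $N^{-400}$. On this middle part,

$$\text{increment of }\|\mathbf v_{\rm rail}\|_2^2\ +\ \text{sum of the squared selected scores}\ \le\ N^{-400}.\tag{4.5}$$

Summing the bounds on the increments over the rounds proves assertion 1.

It follows that at least half of the lower rows, and at least half of the upper rows, have $|v_i|\le\delta/(10N)$. By (H5), one of $|Y|$ and $|Y-\mu X|$ is at least $1/(2N)$. Thus at least $N$ rows have score at least $\delta/(4N)$, and (H2) gives the lower bound in assertion 2.

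By (4.5), a round then has at most $N^3\kappa/\delta^2$ iterations, which completes assertion 2. A row step on a rail row moves $\mathbf y$ by at most $C\delta^2N^{42}$. The total length is therefore at most $CN^{118}\kappa\le\mu$, which is assertion 3.

Finally, a sample misses a given set of $j$ indices with probability at most $(1-\eta/2)^j$. Since $L$ is polynomial in $N$, conditions (H1)–(H3) fail with exponentially small probability. By assertion 1, each draw violates (H4) with conditional probability at most $C\kappa N^{240}=CN^{-80}$. A union bound proves assertion 4. ∎

### 4.3. Relaxation towards the lower line

Call a draw *special* if it is an upper row, a buffer row or $B$, and *ordinary* otherwise. A draw is special with probability $O(q)$. An *ordinary stretch* is a sequence of consecutive steps of a run that contains no special draw. In this subsection, the subscript $0$ refers to the start of the stretch.

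Let $M$ be the total length travelled by $\mathbf y$ in the stretch, omitting the extra steps on lower rows. Let $V$ be the total variation of $Y$. Let $I$ be the total variation of $r_P$ and $g_2$ caused by steps other than those on column 2 and the row and extra steps on $P$.

**Lemma 4.2.** *Throughout an ordinary stretch,*

$$M+S+|X_P-X_{P,0}|\le CS_0,\qquad V\le|Y_0|+CS_0,\qquad R\le C(R_0+S_0),\tag{4.6}$$

$$I\le C\tau\big(|Y_0|+|r_{B,0}|/\beta+S_0\big)+C\mu,\tag{4.7}$$

$$|r_P|+|g_2|\le C\big(|r_{P,0}|+|g_{2,0}|+I\big).\tag{4.8}$$

*Moreover, $r_P^-$ and the sum of all decreases of $X_P$ are at most*

$$C\big(r_{P,0}^-+g_{2,0}^++I\big).\tag{4.9}$$

*Proof.* We repeatedly use an elementary fact. Suppose certain steps reset a quantity to zero. Then the sum of its absolute values just before these steps, plus its final absolute value, is at most its initial absolute value plus the variation caused by the other steps. The same holds for negative parts and decreases, and for positive parts and increases.

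An extra step on a lower row changes only $Y$, and leaves $|Y|\le N^{-120}$. Hence $V\le|Y_0|+2M+2\mu$. The contributions to $M$ of the buffer rows and of $B$ satisfy

$$M_{\rm buf}\le W(2R_0+V),\qquad M_B\le2\beta^2\big(|r_{B,0}|/\beta+V+M\big).\tag{4.10}$$

By (4.1), (4.2) and Lemma 4.1, we also have $I\le C(\tau V+M_B+\mu)$.

Let $\Pi$ be the sum of $|r_P|$ just before the row and extra steps on $P$. Let $G$ be the sum of $|g_2|$ just before the steps on column 2. A step on column 2 changes $r_P$ by $-\gamma g_2/\sigma_2^2$, and a row step on $P$ changes $g_2$ by $-\gamma r_P/(1+\gamma^2+\tau^2)$. Thus, at any time,

$$\Pi+|r_P|\le|r_{P,0}|+I+\frac{\gamma}{\sigma_2^2}G,\qquad G+|g_2|\le|g_{2,0}|+I+\frac{\gamma}{1+\gamma^2}\Pi.$$

Since $\gamma\le\sigma_2$, the product of the two coefficients is at most $1/(1+\sigma_2^2)<1$. This proves (4.8), and the same bound for $\Pi+G$.

The signs of the two changes show that the displayed inequalities also hold with $r_P^-$ and $g_2^+$ in place of the absolute values, including in the definitions of $\Pi$ and $G$. With (4.3), this proves (4.9).

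The contribution of column 1 to $M$ is at most $C(|g_{1,0}|+M_{\rm buf}+M_B+\Pi+\mu)$. Adding all contributions gives

$$M\le C\big(\nu_0+W(R_0+M)+\mu\big),$$

so $M\le CS_0$ for large $N$. The remaining bounds follow by substitution, since a row step on a buffer row sets its height equal to the new value of $Y$. ∎

**Lemma 4.3.** *After $N^5$ draws of an ordinary stretch, $S\le C\mu$.*

*Proof.* We show that within $CN^4$ draws there is a state with

$$S\le CS_0/N+\mu.\tag{4.11}$$

By (H3), a lower row is among the first $N$ draws. From then on, $|Y|$ and the remaining variation of $Y$ are at most $CS_0$.

Put $\zeta=S_0/N^3$, and call a buffer row far if $\alpha|h_i|\ge\zeta/2$. Since $\alpha|Y|=o(\zeta)$, far rows have score at least $\zeta/4$, and the other buffer rows have score below $\zeta$. A buffer row is never far again once it has been selected.

By (4.6), at most $CN^3$ selections of $P$ or of a column have score at least $\zeta/4$. After its next selection, $B$ has score $O(\beta S_0)=o(\zeta)$. Rail rows have score $O(\delta N^{42})=o(\zeta)$.

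While at least $N$ far rows remain, (H2) makes every selected score at least $\zeta/4$. At most $CN^3$ draws occur during this time. Afterwards, at most $N+CN^3$ selections can have score at least $\zeta$. By (H1), within $CN^4$ further iterations there is a state in which all scores are below $\zeta$.

In that state, $\nu\le C\zeta$ and $R\le C(S_0+\zeta/\alpha)$. As $W/\alpha=N^2$, this proves (4.11).

Initially $S_0\le N^{42}$ by (H5). Applying (4.11) 83 times gives $S\le C\mu$ within $N^5$ draws, and Lemma 4.2 preserves a bound of this form. ∎

### 4.4. A visit to the upper line

**Lemma 4.4.** *Suppose that, during a run, an upper row is drawn in a state with $S=O(\tau W)$ and $D\in[1/2,3]$. The ordinary stretch that follows has these properties.*

1. *Just before each draw, including the special draw that ends the stretch, $|r_B|\le C\beta W$.*
2. *The decreases of $X_P$ sum to at most $C\tau W$.*
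3. *With conditional probability at least $c_0$, within $C$ draws of the stretch either a step increases $X_P$ by at least $c_1\tau$ or the run stops.*

*Here $c_0,c_1>0$ do not depend on $N$.*

*Proof.* In this proof $D$ denotes its initial value. The draw makes $Y=D+O(\mu)$ and changes $X$ by $O(\mu)$. The stretch thus starts with $R=O(1)$ and $\nu=O(\tau)$. By Lemma 4.2, $M=O(W)$, and the scores of $P$ and column 2 remain $O(\tau)=o(\alpha)$.

Call the time before the first lower draw the *upper phase*, and the time after it the *lower phase*. In these phases, $Y=D+O(W)$ and $Y=O(W)$, respectively. Every buffer height is either $O(W)$ or $D+O(W)$.

Call a buffer row misplaced if $|h_i-Y|>1/4$. Its score is then $(1+o(1))\alpha D$. The other buffer rows have score $O(\alpha W)$.

Let $-\beta h_B$ be the change of $v_B$ since the upper draw. By (4.1), the row steps on $B$ have changed each of $X$ and $g_2$ by $-\beta^2h_B$, and

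$$r_B/\beta=Y-h_B+O(W).\tag{4.12}$$

Once $B$ has been selected in a phase, its score stays $O(\beta W)=o(\tau)$ for the rest of that phase. Until its first selection, its score is comparable to $\beta$ and is the unique largest score.

Consider a round of the upper phase that starts with $g_1=O(\tau)$ and with at least $2\sigma_1/\alpha$ misplaced rows. As long as $N$ misplaced rows remain, (H2) forces every selected score to be at least $(1-o(1))\alpha D$. The only possible selections are therefore a misplaced row, the first selection of $B$, and column 1.

Each misplaced row changes $g_1$ by $(1+o(1))\alpha^2D$ in absolute value, always in the same direction. Row $B$ changes it by $O(\tau)$. Hence column 1 cannot be selected until $(1-o(1))\sigma_1/\alpha$ misplaced rows have been selected. By (H1), it is selected within $N$ iterations after its score becomes the unique largest. The round thus moves $(1+o(1))\sigma_1/\alpha$ buffer rows and ends with $g_1=0$.

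There are $N^2/\alpha$ buffer rows, and the upper phase has at most $N$ rounds by (H3). This description therefore applies to every round of the phase. By (H1), $B$ is selected within the first $N$ iterations, before the next draw.

The lower phase starts with $g_1=0$ and at least $\sigma_1/(2\alpha)$ misplaced rows. By (4.12), $B$ again has the unique largest score. The same reasoning shows that $B$ is selected within $N$ iterations, before $P$ or any column is selected. This proves assertion 1.

Let $t_1$ be the time just after that selection. Neither $P$ nor column 2 nor a rail row has been selected before $t_1$. At $t_1$ we have $h_B=O(W)$, and so $g_2=O(\tau W)$.

If $P$ was drawn in the upper phase, then just after its last draw $r_P=0$, while $Y$ and $h_B$ both equal $D+O(W)$. Using (4.2), we conclude that at $t_1$

$$r_P=\begin{cases}(\tau+\gamma\beta^2)D+O(\tau W),&\text{if $P$ was drawn in the upper phase},\\ O(\tau W),&\text{otherwise}.\end{cases}\tag{4.13}$$

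Apply Lemma 4.2 from $t_1$, where $r_B=0$ and $|Y|+S=O(W)$. Then $I=O(\tau W)$ by (4.7), and (4.9) proves assertion 2.

For assertion 3, require the first draw of the stretch to be $P$ and the second to be a lower row. From then until $P$ is selected, require the following.

- Every draw is a lower row.
- Every sample contains a misplaced row if one exists, and otherwise contains an index of globally maximal score.

The lower phase then starts with at most $3\sigma_1/\alpha$ misplaced rows. While some remain, every selection is a misplaced row, the first selection of $B$ in this phase, or column 1 with $|g_1|\ge c\alpha$. The last case occurs at most $C$ times, since these row steps change $g_1$ by $O(\alpha)$ in total.

When no misplaced row remains, $r_P\ge\tau/3$ by (4.13) and the bound on $I$. All scores except those of $P$ and column 1 are $o(\tau)$. Hence $P$ is selected within two more iterations, and (4.3) gives an increase of at least $c_1\tau$.

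With $j\ge1$ misplaced rows, the requirement on the sample has conditional probability at least $1-(1-\eta/2)^j$. Each value of $j$ occurs at most once, apart from at most $C$ repetitions in total. There are at most $C$ other requirements, each of conditional probability at least $c$. Along every path, the product of these bounds is at least

$$c^C\prod_{j\ge1}\big(1-(1-\eta/2)^j\big)=:c_0>0.$$

This proves assertion 3. ∎

### 4.5. Exponential growth of the error

Call a state *ready* if $D>0$ and, after $(\mathbf y,\mathbf v,\mathbf g)$ is divided by $D$, it satisfies (4.4) and $\nu+WR\le\tau W$.

**Lemma 4.5.** *From any ready state, with probability $1-O(1/N)$, Algorithm 1 reaches within $L$ iterations a ready state in which $D$ has at least doubled. On this event, the total error before each of these iterations is at least $\delta/(4N)$ times the initial value of $D$.*

*Proof.* The steps and scores are homogeneous, so we may assume $D=1$ and start a run. Let

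$$T=C_0/(q\tau\mu)=C_0N^{72},$$

where the integer $C_0$ will be fixed below.

A *cluster* starts with a special draw and ends as soon as $N^5$ consecutive ordinary draws have occurred. The next special draw starts the next cluster. We consider the clusters that start within the first $T$ draws. The probability that one of them contains more than 11 special draws is at most

$$CTq(qN^5)^{11}=O(N^{-5}).$$

Abandon the run in that case, and also if $D<1/2$ at the start of a cluster. Stop successfully at the end of the first cluster after which $D\ge2$. By Lemmas 4.1 and 4.3, the state is then ready.

By Lemmas 4.2 and 4.3, every cluster starts with $S=O(\tau W)$. Before the first cluster, and between any two successive clusters, $X_P$ changes by $O(\tau W)$.

Within a cluster, the special draws act as follows.

- An upper draw changes $Y$ by $O(1+R)$, and changes $X$ by $\mu$ times as much.
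- A buffer draw changes only $Y$, by $O(R)$.
- A draw of $B$ moves $\mathbf y$ by at most $|r_B|/\beta\le R$.

At most 11 applications of Lemma 4.2 show that $R$, $\nu$ and the change of $X_P$ are $O(1)$ throughout the cluster. Thus $1/3\le\mu X\le3$, and (H5) is never violated.

Upper and buffer draws change $\nu$ by only $O(\tau)$. Consequently, if every draw of $B$ in the cluster has $|r_B|=O(\beta W)$, the same applications of Lemma 4.2 show that $X_P$ changes by $O(W)$.

This proviso holds whenever the cluster has at most two special draws. If the first is an upper row, it follows from Lemma 4.4. Otherwise $R+\nu=O(\tau)$ up to the second special draw. We obtain the following bounds.

| Cluster | Expected number | Decrease of $X_P$ per cluster |
|---|---|---|
| one special draw, which is an upper row | $O(Tq)$ | $O(\tau W)$ |
| at least three special draws, including $B$ | $O\big(T\beta^2(qN^5)^2\big)$ | $O(1)$ |
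| any other | $O\big(T(W+q^2N^5)\big)$ | $O(W)$ |

The counts depend only on the sequence of independent draws. The resulting bound on the total loss, including the changes between clusters, has expectation $O(TN^{-33})=O(1/(N\mu))$. By Markov's inequality, it is below $1/(2\mu)$ with probability $1-O(1/N)$. On this event, $D\ge1/2$ at the start of every cluster.

It remains to count the gains. With probability $1-O(1/N)$, at most $qT/N$ clusters lie outside the first line of the table, and at least $qT/(2F)$ clusters start with an upper draw.

Each cluster that starts with an upper draw has conditional probability at least $c_0$ of the event in Lemma 4.4(3). For this count, regard the event as occurring if the run has already stopped. Comparison with a binomial variable shows that, with probability $1-O(1/N)$, the event occurs in at least $c_0qT/(5F)$ clusters from the first line of the table.

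If the run were still in progress after all the clusters under consideration, we would have

$$D\ge\frac12+\mu c_1\tau\,\frac{c_0qT}{5F}=\frac12+\frac{c_0c_1C_0}{5F}.$$

Choose $C_0$ so that this exceeds $2$. The run therefore stops successfully with probability $1-O(1/N)$, after at most $T+11N^5<N^{73}$ draws. Lemma 4.1 gives the bounds on its duration and on the error. ∎

**Lemma 4.6.** *From $\mathbf x_0=\mathbf 0$ and $\mathbf z_0=\mathbf b$, with probability at least $1/7$, Algorithm 1 reaches within $L$ iterations a ready state with $D\ge c$.*

*Proof.* Initially $\mathbf y=\mathbf 0$, $\mathbf v=\mathbf 0$ and $\mathbf g=-\sigma_2^2\mu^{-1}\mathbf e_2$. Only column 2 has a nonzero score, and nothing changes until it is sampled. This happens within $N$ iterations with probability $1-o(1)$.

Start a run just after that column step. At this time,

$$X=1/\mu,\qquad Y=X_P=0,\qquad\mathbf v=\mathbf 0,\qquad\mathbf g=\mathbf 0,\qquad r_P=\gamma/\mu.$$

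With probability $1-o(1)$, the next $N^5$ draws are ordinary. Lemma 4.2 then gives $R+\nu+|X|=O(1/\mu)$ and $I=O(\tau/\mu)$.

Since $\|A^{(P)}\|_2^2\le\sigma_2^2\le F/2$, the first draw differs from $P$ with probability at least $1/2$. Such an ordinary draw changes nothing. Independently, $P$ is sampled no later than both columns 1 and 2 with probability at least $1/3$, by symmetry. Suppose both events occur.

Until $P$ is sampled, only row steps are made, because Lemma 4.1 excludes selections of score zero. During this time, (4.10) gives $\mu X=1+o(1)$ and $\mu r_P=\gamma+o(1)$, while every other score is $o(1/\mu)$. Hence $P$ is selected when it is first sampled. By (4.3), this makes

$$D=(1+\sigma_2^2)^{-1}+o(1).$$

By (4.9), both $r_P^-$ and the total decrease of $X_P$ are $O(\tau/\mu)$. In view of (4.2), $D$ and $\mu X$ subsequently stay above $(1+\sigma_2^2)^{-1}-o(1)$. Thus (H5) is never violated.

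After $N^5$ draws the state is ready, by Lemmas 4.1 and 4.3. The probability of success is at least $1/6-o(1)$. ∎

We now combine the two lemmas. Given $p>0$, take $N$ so large that the failure probability in Lemma 4.5 is at most $\varepsilon=C/N$, where

$$\Lambda:=2^p(1-\varepsilon)>1.$$

Let $\mathcal E_j$ be the event that Lemma 4.6 and the next $j$ applications of Lemma 4.5 all succeed. On this event, let $k_j$ be the time of the resulting ready state. Then

$$\Pr(\mathcal E_j)\ge\tfrac17(1-\varepsilon)^j,\qquad k_j\le(j+1)L,\qquad D\ge c2^j\ \text{ at time }k_j.\tag{4.14}$$

The error in $\mathbf x$ satisfies $A^TA(\mathbf x-\mathbf x_\star)=A^T\mathbf r-\mathbf g$. In a ready state, the upper rows contribute $-qD+O(\tau D)$ to the first entry of the right-hand side. All other terms contribute $O(\tau D)$. Since $\tau=o(q)$,

$$\|\mathbf x_{k_j}-\mathbf x_\star\|_2\ge cq2^j\quad\text{on }\mathcal E_j.\tag{4.15}$$

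It follows that

$$\sum_{k\le(j+1)L}\mathbb E\|\mathbf x_k-\mathbf x_\star\|_2^p\ge\tfrac17(cq)^p\Lambda^j\qquad\text{for all }j.\tag{4.16}$$

Also, for $j=\lfloor\sqrt N\rfloor$ and large $N$, we have $\Pr(\mathcal E_j)\ge1/8$. The relative error on that event is at least $cq\mu2^j$, which tends to infinity with $N$.

Finally, we bound the total error at a fixed time $k\ge L$. The variables $Z_j=(1-\varepsilon)^{-j}\mathbf 1_{\mathcal E_j}$ form a submartingale. Let $J$ be the first $j$ for which $\mathcal E_j$ fails or $k_j>k$. This stopping time is at most $k+1$, so $\mathbb EZ_J\ge1/7$.

On $\mathcal E_J$ we have $k_{J-1}\le k<k_J$ and $J\ge k/L-1$. Lemma 4.5 then gives $\mathrm{err}_k\ge c\delta2^J/N$. Therefore

$$\mathbb E\,\mathrm{err}_k^p\ge(c\delta/N)^p\,\mathbb E\big[\Lambda^JZ_J\big]\ge\tfrac17(c\delta/N)^p\Lambda^{k/L-1}.$$

This proves the main result.

**Theorem 4.7.** *Let $n\ge2$, $\sigma_1\ge\dots\ge\sigma_n>0$, $\eta\in(0,1]$, $p>0$ and $\Gamma>0$. There is a real inconsistent system (1.1), without zero rows and with*

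$$A^TA=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2),$$

*on which Algorithm 1 has the following properties for every rule for breaking ties.*

1. *There is $\lambda>1$ such that $\mathbb E\,\mathrm{err}_k^p\ge\lambda^k$ for all sufficiently large $k$.*
2. *$\displaystyle\limsup_{k\to\infty}\big(\mathbb E\|\mathbf x_k-\mathbf x_\star\|_2^p\big)^{1/k}>1$.*
3. *$\displaystyle\Pr\Big(\sup_k\frac{\|\mathbf x_k-\mathbf x_\star\|_2}{\|\mathbf x_\star\|_2}\ge\Gamma\Big)\ge\frac18$.*

Taking $p=2$ and using Theorem 3.1, we obtain the answer to our question.

**Corollary 4.8.** *Fix a sampling ratio and a nonempty finite list of positive numbers. Algorithm 1 converges in mean square on every system whose positive singular values, counted with multiplicity, form this list if and only if the list has length one.*

**Remark 4.1.** The choice $\sigma_1=\dots=\sigma_n=1$ gives divergence for a matrix with orthonormal columns. A large common value gives condition number one and an arbitrarily large $F$. The term neglected in [7] is then an arbitrarily small fraction, at most $1/F$, of the terms retained. Thus the hypothesis $\|A\|_F^2\gg1$ in the convergence theorems of [7, Section 3] does not ensure convergence.

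**Remark 4.2.** REK and GRAK converge on all these systems [2, 14]. The instability comes from combining their steps. Row steps let $\mathbf x$ feed back into $\mathbf z$, and extra steps need not decrease the total error.

## 5. Concluding Remarks

We have determined which singular values guarantee convergence of the AGRAK method and of its variant with simple random sampling. Rank one suffices. For higher rank, no condition on the norm, the condition number or the smallest singular value suffices, whatever the sampling ratio. A convergence theorem for these methods must therefore use further information about the matrix, such as the number and the lengths of its rows.

The examples have a very large number of short rows, and we have not tried to optimize the exponents. They rule out a class of guarantees, but they do not conflict with the favorable experiments of [7], and they are too large for numerical tests. We have not determined how few rows suffice for divergence with given singular values. Whether the error can tend to infinity almost surely also remains open.
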